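# The Sharp Threshold for Stochastic Separability of Embedding Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang recently modelled two object classes by random vectors with independent components, distinct means and bounded total variance. That work asks for the minimal embedding dimension at which a random direction has error at most $\epsilon$ with probability at least $1-\delta$.

This paper answers the question with a sharp constant. Distinct means are not sufficient in any dimension. The deciding quantity is $\rho=V/(\epsilon\|m\|^2)$, where $V$ is the total variance and $m$ is the difference of the means. There are three contributions.

1. For $\rho\le1/6$, small $\epsilon$, and $m$ spread over many coordinates, the worst-case probability of a bad direction is asymptotically $\frac2\pi\arccos\frac4{4+\rho}$. Rare jumps in two coordinates attain it.
2. If the coordinates of $m$ are bounded and their mean square tends to $\Delta^2>0$, the minimal dimension is $(1+o(1))\,V/\big(4\Delta^2\epsilon(\sec\frac{\pi\delta}2-1)\big)$ as $\epsilon\to0$, uniformly in $\delta\le1/6$.
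3. For small $\delta$, allowing dependent components multiplies this dimension by a factor between $9/8$ and $1.273$.

The main tool is a new inequality that bounds an expected weighted quantile by an expected maximum, with constant one.

## 1 Introduction

In high dimensions, simple linear rules often separate random data. Gorban and Tyukin [1] proved that, for distributions such as the uniform law on a ball, each point of an exponentially large sample can be cut off from the others by a hyperplane. Grechuk, Gorban, Mirkes and Tyukin [2] have extended this to general log-concave laws and to wide classes of product laws. These theorems separate one point from a sample.

Zhang [3] considers two populations $X$ and $Y$, and expresses their low intrinsic dimension by a bound on the total variance. The resulting statements have two layers of probability. The inner layer is over the data and gives the error $\epsilon$ of a direction. The outer layer is over a uniform direction and gives the confidence $1-\delta$.

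Theorem 4 of [3] asserts that any $\epsilon$ and $\delta$ can be reached in high dimension once the means differ. Its proof applies a concentration bound for a fixed radius to the radius $w^\top(\mu_X-\mu_Y)/2$, which shrinks with the dimension as fast as the projected noise. Section 3 gives a counterexample. The means must therefore move apart, and the problem is to determine how far.

Kushnir, Jalali and Saniee [4] estimate the probability that a random direction separates two projected means by a given number of standard deviations. This controls the error for Gaussian classes. For general classes one can pass from variance to error by Chebyshev's inequality, as in [3]. However, one distribution cannot make that inequality tight in most directions at once, and this route overestimates the dimension by a factor of $\pi$ when $\delta$ is small.

A sharp answer requires control of a *quantile* of the projected data, averaged over directions. Sharp results of this kind are known for maxima. Ambrus [5] proved that $\mathbb E\max_i r_i|g_i|\le\sqrt{2/\pi}\,\|r\|$ for independent standard Gaussians, with equality whenever at most two $r_i$ are nonzero. For one-sided maxima with arbitrary correlations, the sharp bound is the propeller conjecture of Khot and Naor [6]. It was proved in $\mathbb R^3$ by Heilman, Jagannath and Naor [7], and recently in all dimensions [8, 9].

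Quantiles are not convex functions of the direction, so these bounds do not give sharp results for them. General estimates for order statistics of independent variables [10, 11] lose at least constant factors. He, Li and Zhong [12] compare order statistics with maxima of random subsamples in a study of robust auctions. The comparison we need involves arbitrary weights and must lose nothing at the extremal law.

Section 2 proves such a comparison and combines it with a spherical counterpart of Ambrus's inequality. Section 3 deduces the worst-case failure probability and the minimal dimension, and measures the effect of dropping independence.

## 2 Projection Quantiles of Embedding Manifolds

Throughout, $g_0,g_1,\dots,g_n$ are independent standard Gaussians, $g=(g_1,\dots,g_n)$, and $\|\cdot\|$ is the Euclidean norm. Put
$$
f(t)=\mathbb P(|g_0|\le t),\qquad F(\rho)=\frac2\pi\arccos\frac4{4+\rho}.
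$$
Both functions are increasing and concave on $[0,\infty)$ and vanish at $0$. Also $f'(t)=\sqrt{2/\pi}\,e^{-t^2/2}$.

For a finite measure $\nu$ on $\mathbb R^n$, define its *projection quantile* and its *cost* by
$$
q_\nu(g)=\sup\big\{t>0:\ \nu\{z:g^\top z\ge t\}\ge1\big\},\qquad c(\nu)=\int\|z\|^2\,d\nu ,
$$
with $\sup\emptyset=0$. In Section 3, $\nu$ describes the large deviations of the data, with mass measured in units of about $\epsilon$. Independence of the components will place it on the coordinate axes.

We first treat uniform multipliers in place of Gaussian ones.

**Theorem 1 (Sampling Inequality).** *Let $R_1,\dots,R_n,U_1,\dots,U_n$ be independent. Suppose each $U_i$ is uniform on $(0,1)$ and each $R_i\ge0$ takes finitely many values. Put $M_i(t)=\mathbb P(R_i\ge t)$ and $N_i(t)=M_i(t/U_i)$. Then*
$$
\int_0^\infty\mathbb P\Big(\sum_iN_i(t)\ge1\Big)dt\ \le\ \mathbb E\max_iR_iU_i. \tag{1}
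$$

**Proof.** For $v\in[0,1]^n$ let
$$
p(v)=\prod_i(1-v_i),\qquad d(v)=\Big(1-\sum_iv_i\Big)_+ .
$$
Then $p\ge d$, and $\mathbb E\,p(N(t))=\mathbb P(\max_iR_iU_i<t)$.

For any function $\phi$ of one variable,
$$
\mathbb E\,\phi(N_i(t))=t\int_t^\infty\phi(M_i(s))\,s^{-2}ds .
$$
Hence the law of $N(t)$, which lives on a fixed finite set, is continuous in $t>0$. Consider an open interval on which every $M_i$ is constant. There the product rule gives, for any function $\phi$ of $n$ variables,
$$
\frac d{dt}\big[t\,\mathbb E\,\phi(N(t))\big]=\mathbb E\,(\mathcal L\phi)(N(t)),\qquad \mathcal L\phi=\phi+\sum_i(\phi-\phi^{(i)}). \tag{2}
$$
Here $\phi^{(i)}(v)$ is the value of $\phi$ after $v_i$ is replaced by $M_i$.

For $0\le v_i\le M_i$ define
$$
a_i=\frac{M_i-v_i}{1-v_i}\in[0,1],\qquad A=\prod_i(1-a_i),\qquad h=\int_0^1\prod_i(1-a_iu)\,du,
$$
with $a_i=0$ if $v_i=1$. Then $h^{(i)}$ is the same integral without its $i$-th factor. Integrating the derivative of $\prod_i(1-a_iu)$ against $1$ and against $u$ yields
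$$
\sum_ia_ih^{(i)}=1-A,\qquad\sum_i(h^{(i)}-h)=h-A .
$$
By the second identity, every function $\phi$ satisfies
$$
\mathcal L(\phi h)=A\phi+\sum_i(\phi-\phi^{(i)})\,h^{(i)}. \tag{3}
$$

Since $p-p^{(i)}=a_ip$, equation (3) and the first identity give $\mathcal L(ph)=p$. Since $d\le1$ and $d-d^{(i)}\le M_i-v_i\le a_i$, they also give $\mathcal L(dh)\le1$. If $d=0$, then every $d^{(i)}=0$, so $\mathcal L(dh)=0$. Thus the potential
$$
\Psi(t)=t\,\mathbb E\big[((p-d)h)(N(t))\big],
$$
in which $h$ is formed with $M(t)$, satisfies
$$
\Psi'(t)\ge\mathbb P\Big(\max_iR_iU_i<t\Big)-\mathbb P\Big(\sum_iN_i(t)<1\Big) \tag{4}
$$
away from the finitely many jumps of $M$.

At a jump $t_0$, the law of $N$ is continuous and $N_i(t_0)\le M_i(t_0+)\le M_i(t_0-)$. Lowering $M_i$ raises $h$, and $p-d\ge0$, so $\Psi(t_0+)\ge\Psi(t_0-)$. Finally, $\Psi(0+)=0$, and $\Psi(t)=0$ for large $t$ because then $N(t)=0$. The integral of the right side of (4) is therefore at most zero, which is (1). $\square$

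To interpret the theorem, let each $R_i$ equal $1$ with probability $1/k$ and $0$ otherwise, where $k\le n$. The left side of (1) is the expected $k$-th largest of the $U_i$, namely $1-\frac k{n+1}$. The right side is the expected maximum of a subsample of rate $1/k$, and it is larger by only $\frac k{n+1}(1-\frac1k)^{n+1}$.

We pass to Gaussian multipliers through Khinchine's classical representation of a decreasing density as a scale mixture of uniform ones. We need the mixing variable to be monotone in a parameter.

**Lemma 1.** *There are random variables $K_r\in[0,1]$, $0\le r\le1$, nondecreasing in $r$, such that $K_rU$ has the law of $f(r|g_0|)$ when $U$ is an independent uniform variable.*

**Proof.** Set $K_0=0$. For $r>0$ and $\tau=f(t)\in[0,1)$, let
$$
S_r(\tau)=\mathbb P(f(r|g_0|)>\tau)=1-f(t/r).
$$
The density $-S_r'(\tau)=r^{-1}e^{-(r^{-2}-1)t^2/2}$ is nonincreasing. Hence $G_r=S_r-\tau S_r'$, extended by zero on $[1,\infty)$, is a survival function. If $\mathbb P(K_r>\tau)=G_r(\tau)$, then
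$$
\mathbb P(K_rU>\tau)=\tau\int_\tau^1G_r(s)s^{-2}ds=S_r(\tau).
$$

For $t>0$, write $y=t/r\ge t$ and $\beta=f(t)/(tf'(t))\le e^{t^2/2}$. Then $G_r(\tau)=1-f(y)+\beta yf'(y)$. At fixed $t$, its derivative in $y$ is
$$
f'(y)\big(\beta(1-y^2)-1\big)\le0,
$$
because $\beta(1-y^2)\le e^{y^2/2}e^{-y^2}\le1$. So $G_r(\tau)$ is nondecreasing in $r$. Take $K_r=\inf\{\tau:G_r(\tau)\le\omega\}$ for a single uniform variable $\omega$. $\square$

The next lemma solves the problem for maxima. In Ambrus's inequality, all vectors with two nonzero coordinates are extremal. The concave function $f$ selects the one whose two coordinates are equal.

**Lemma 2.** *Let $\Phi(r)=\mathbb E f(\max_ir_i|g_i|)$. For $0<\rho\le1/6$ and every $r\in[0,\infty)^n$,*
$$
\Phi(r)\le F(\rho)+F'(\rho)\,(2\|r\|^2-\rho). \tag{5}
$$

**Proof.** If only $r_1$ and $r_2$ can be nonzero, Appendix A and the arithmetic–geometric mean inequality give
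$$
\Phi(r)=\frac2\pi\arccos\frac1{\sqrt{(1+r_1^2)(1+r_2^2)}}\le F(2\|r\|^2). \tag{6}
$$
In this case (5) follows from the concavity of $F$.

Put $y=1+\rho/4\le25/24$ and $\lambda=2F'(\rho)=1/(\pi y\sqrt{y^2-1})$. Among the maximizers of $\Phi(r)-\lambda\|r\|^2$, choose one with the fewest nonzero coordinates. It suffices to show that it has at most two.

Let $T=\max_ir_i|g_i|$. Averaging over the signs of the $g_i$ shows that $\mathbb ET\le\mathbb E|r^\top g|=\sqrt{2/\pi}\,\|r\|$. Stationarity under scaling of $r$ gives
$$
2\lambda\|r\|^2=\mathbb E[Tf'(T)]\le\frac2\pi\|r\| .
$$
Hence $\|r\|^2\le y^2(y^2-1)<3/32$.

Suppose at least three coordinates are nonzero. Label them so that $r_1,r_2$ are the two smallest nonzero ones and $r_3>0$. Then $b^2=r_1^2+r_2^2$ satisfies $b^2\le2r_3^2$ and $b^2\le\frac23\|r\|^2<\frac1{16}$. Write $(g_1,g_2)=D(\cos\alpha,\sin\alpha)$ in polar coordinates, and define
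$$
\chi(s)=\mathbb Ef\Big(\max\big\{sD,\ \max_{i\ge3}r_i|g_i|\big\}\Big).
$$
Appendix B shows that the two bounds on $b$ make $\chi$ convex on $[0,b]$. Now
$$
\max\{r_1|\cos\alpha|,r_2|\sin\alpha|\}=\tfrac12|r_1\cos\alpha+r_2\sin\alpha|+\tfrac12|r_1\cos\alpha-r_2\sin\alpha|,
$$
and each absolute value on the right has the law of $b|\cos\alpha|$. Convexity gives $\Phi(r)\le\Phi(b,0,r_3,\dots,r_n)$. The latter vector has the same norm and fewer nonzero coordinates, a contradiction. $\square$

**Theorem 2 (Sharp Projection Quantile Bound).** *Let $\nu$ be a finite measure supported on the coordinate axes, with $c(\nu)\le\rho$ and $0<\rho\le1/6$. Then*
$$
\mathbb Ef(q_\nu(g))\le F(\rho).
$$
*Equality holds when $\nu$ has unit masses at $\pm\frac{\sqrt\rho}2e_1$ and $\pm\frac{\sqrt\rho}2e_2$.*

**Proof.** Let $\beta=\nu\{\|z\|>1\}\le\rho$. Delete this mass and divide the rest by $1-\beta$. The quantile does not decrease, and the new cost is at most $(\rho-\beta)/(1-\beta)\le\rho$. So we may assume that $\nu$ is supported in the unit ball.

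Condition on the signs $s_i$ of the $g_i$. Take independent $R_i\in[0,1]$ with
$$
\mathbb P(R_i\ge t)=\min\big\{1,\ \nu\{z:s_iz_i\ge t\}\big\},\qquad t>0 .
$$
Then $\mathbb E\|R\|^2\le c_s:=\sum_i\int(s_iz_i)_+^2\,d\nu$, and the average of $c_s$ over the signs is $c(\nu)/2$.

Round each $R_i$ up to a multiple of $1/L$, where $L$ is a positive integer. Since $\nu$ lives on the axes, for $\tau\in(0,1)$ the event $f(q_\nu(g))>\tau$ implies
$$
\sum_i\sum_r\mathbb P(R_i=r)\,\mathbf 1\{f(r|g_i|)\ge\tau\}\ge1 .
$$
For fixed $i$ and $\tau$, these indicators are monotone in $r$, so their means determine their joint law. We may therefore replace them by $\mathbf 1\{K^i_rU_i\ge\tau\}$, using independent copies of the variables in Lemma 1.

Integrate over $\tau$, and apply Theorem 1 to the variables $K^i_{R_i}$, conditionally on the families $K^i$. This gives
$$
\mathbb E\big[f(q_\nu(g))\mid s\big]\le\mathbb E\max_iK^i_{R_i}U_i=\mathbb E\,\Phi(R).
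$$
Apply Lemma 2 and let $L\to\infty$. The left side is then at most $F(\rho)+F'(\rho)(2c_s-\rho)$. Averaging over the signs proves the bound. The equality case follows from (6). $\square$

Some restriction on $\rho$ is necessary. Six unit masses at $\pm\sqrt{\rho/6}\,e_i$, $i\le3$, give $1-\mathbb Ef(q_\nu)=O(\rho^{-3/2})$ as $\rho\to\infty$, whereas $1-F(\rho)\sim8/(\pi\rho)$.

## 3 Sharp Stochastic Projection Separability of Embedding Manifolds

Let $X,Y\in\mathbb R^n$ be independent, each with independent components. Then $Z=X-Y$ has independent components and mean $m=\mu_X-\mu_Y$, which we assume is nonzero. Its total variance $\mathbb E\|Z-m\|^2$ is the sum of those of $X$ and $Y$. Every such $Z$ arises in this way, by taking $Y=0$.

Following [3], a direction $w$ with $w^\top m>0$ is *bad* if
$$
\mathbb P(w^\top X\le w^\top Y)>\epsilon .
$$
If $w^\top m<0$, we call $w$ bad when $-w$ is. Let $B_\epsilon(Z)$ be the probability that a uniform direction is bad. Let $B^*(m,V,\epsilon)$ be its supremum over all $Z$ with independent components, mean $m$ and total variance at most $V$. Write
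$$
\rho=\frac V{\epsilon\|m\|^2},\qquad\theta=\frac{\max_i|m_i|}{\|m\|}.
$$

We use a standard form of the Hoffmann-Jørgensen inequality [13], which says that a large sum usually has one large term.

**Lemma 3.** *Let $A_i$ be independent and centered, with $\sum_i\operatorname{Var}A_i=v$. For $a,t>0$,*
$$
\mathbb P\Big(\sum_iA_i\ge t+2a\Big)\le\sum_i\mathbb P(A_i\ge t)+\frac{v^2}{a^4}.
$$

**Proof.** Suppose the sum is at least $t+2a$ and every $A_i<t$. The first partial sum to reach $a$ is less than $a+t$, so the remaining terms add up to more than $a$. Some partial sum reaches $a$ with probability at most $v/a^2$, by Kolmogorov's inequality. Given the first such index, the remainder exceeds $a$ with probability at most $v/a^2$, by Chebyshev's inequality. $\square$

**Theorem 3 (Sharp Stochastic Separability Theorem).** *There is an absolute constant $C$ such that, whenever $0<\rho\le1/6$ and $\eta:=\epsilon^{1/5}+\theta^{2/3}\le1/4$,*
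$$
(1-C\eta)F(\rho)\ \le\ B^*(m,V,\epsilon)\ \le\ (1+C\eta)F(\rho).
$$

**Proof.** Rescale so that $\|m\|=1$ and $V=\rho\epsilon$.

*Lower bound.* Put $p=\epsilon(1+3\epsilon)$ and $r^2=V/(4p)$. Let $\xi_1,\xi_2$ be independent, each equal to $r$, $-r$, $0$ with probabilities $p$, $p$, $1-2p$. Define
$$
Z=m+\xi_1e_1+\xi_2e_2. \tag{7}
$$
Its total variance is $V$. Each of the four points $m\pm re_1$, $m\pm re_2$ has probability $p(1-2p)$, which exceeds $\epsilon$ because $\epsilon\le1/20$. A direction is therefore bad whenever the projections of these points do not all have the same sign.

By Appendix A, this event has probability $1/(2\pi)$ times the sum of the four angles between a point $m\pm re_1$ and a point $m\pm re_2$. With $x=\pm rm_1$ and $y=\pm rm_2$, such an angle has tangent
$$
\frac{\sqrt{2r^2+r^4+2r^2(x+y)-(x-y)^2}}{1+x+y}=(1+O(\theta))\sqrt{2r^2+r^4}.
$$
Since $\frac2\pi\arctan\sqrt{2r^2+r^4}=F(4r^2)$, the concavity of $\arctan$ and of $F$ gives
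$$
B_\epsilon(Z)\ge(1-O(\theta))\,F\Big(\frac\rho{1+3\epsilon}\Big)\ge(1-O(\eta))F(\rho).
$$

*Upper bound.* Let $Z$ be admissible and nonconstant, and put $\xi=m-Z$. Let $s=|g_0|$ and $w=g+(s-g^\top m)m$. Then $w$ is a standard Gaussian vector conditioned on $w^\top m>0$. It is bad exactly when $\mathbb P_\xi(w^\top\xi\ge s)>\epsilon$.

Set
$$
b=\eta\sqrt\rho,\qquad v=\sum_ig_i^2\operatorname{Var}\xi_i,\qquad a=\frac{\sqrt v}{(\eta\epsilon)^{1/4}} .
$$
From $\theta^2\le\eta^3$ and $\epsilon\le\eta^5$ we obtain
$$
\mathbb P(|m^\top\xi|\ge b)\le\frac{\theta^2\rho\epsilon}{b^2}\le\eta\epsilon,\qquad\mathbb Ea\le\sqrt\rho\,(\epsilon/\eta)^{1/4}\le b .
$$
Let $t=(1-b)s-b|g^\top m|-2a$. If $w^\top\xi\ge s$ and $|m^\top\xi|<b$, then $g^\top\xi\ge t+2a$. So when $w$ is bad and $t>0$, Lemma 3 yields
$$
\sum_i\mathbb P_\xi(g_i\xi_i\ge t)>(1-2\eta)\epsilon. \tag{8}
$$

Put $\gamma=\sqrt{1-2\eta}$ and
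$$
\nu=\frac1{\gamma^2\epsilon}\sum_i\operatorname{Law}(\gamma\xi_ie_i).
$$
This measure lives on the axes and has cost at most $\rho$. Inequality (8) gives $q_\nu(g)\ge\gamma t$, which also holds trivially when $t\le0$. Every bad $w$ thus satisfies
$$
s\le\frac{q_\nu(g)+2a+b|g^\top m|}{\gamma(1-b)} .
$$
The right side is independent of $s$. Since $f$ is concave and $1$-Lipschitz with $f(0)=0$, Theorem 2 gives
$$
B_\epsilon(Z)\le\frac{F(\rho)+3b}{\gamma(1-b)} .
$$
Finally, $\cos\alpha\ge1-\alpha^2/2$ implies $F(\rho)\ge\frac25\sqrt\rho$ for $\rho\le1/6$. The last bound is therefore $(1+O(\eta))F(\rho)$. $\square$

Example (7) also shows that distinct means are not sufficient. Take $m=e_3$, any fixed $V>0$ and any $\epsilon\le1/20$. The angle computation is then exact, so $B_\epsilon(Z)\ge F(\rho/(1+3\epsilon))$ in every dimension $n\ge3$. The hypotheses of [3, Theorem 4] hold, and almost every direction is non-singular. That theorem therefore fails for the uniformly random directions used in its proof.

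Dimension helps when the new coordinates carry signal. Fix $V>0$ and a bounded sequence $m_1,m_2,\dots$ with $\frac1n\sum_{i\le n}m_i^2\to\Delta^2>0$. Let $n(\epsilon,\delta)$ be the least $n_0$ such that, for all $n\ge n_0$, the vector $m^{(n)}=(m_1,\dots,m_n)$ is nonzero and $B^*(m^{(n)},V,\epsilon)\le\delta$.

**Theorem 4 (Minimal Embedding Dimension).** *As $\epsilon\to0$, uniformly in $0<\delta\le1/6$,*
$$
n(\epsilon,\delta)=(1+o(1))\,\frac V{4\Delta^2\epsilon\,\big(\sec(\pi\delta/2)-1\big)} .
$$

**Proof.** Let $\rho_\delta=4(\sec(\pi\delta/2)-1)<0.142$, so that $F(\rho_\delta)=\delta$. Let $n_*=V/(\Delta^2\epsilon\rho_\delta)$, which tends to infinity uniformly in $\delta$. Uniformly over $n\ge n_*/2$, we have $\eta\to0$ and $\rho=(1+o(1))\rho_\delta n_*/n$.

For $\rho\le1/6$ and $\alpha=\pi F(\rho)/2$,
$$
\frac{\rho F'(\rho)}{F(\rho)}=\frac{\cos\alpha\,\tan(\alpha/2)}\alpha\ge\frac13. \tag{9}
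$$
Fix $\zeta\in(0,1/10)$ and let $\epsilon$ be small. If $n\ge(1+\zeta)n_*$, then $\rho\le\rho_\delta/(1+\zeta/2)$, and (9) gives $F(\rho)\le\delta(1+\zeta/2)^{-1/3}$. If $n=\lfloor(1-\zeta)n_*\rfloor$, then $(1+\zeta/2)\rho_\delta\le\rho\le1/6$, and (9) gives $F(\rho)\ge\delta(1+\zeta/2)^{1/3}$. By Theorem 3, $B^*<\delta$ in the first case and $B^*>\delta$ in the second. $\square$

When $\delta$ also tends to zero, the formula becomes
$$
n(\epsilon,\delta)\sim\frac2{\pi^2}\cdot\frac V{\Delta^2\epsilon\delta^2}.
$$
For comparison, Chebyshev's inequality certifies only the directions with $(w^\top m)^2\ge\operatorname{Var}(w^\top Z)/\epsilon$. With equal component variances and $n\to\infty$, the other directions have measure $f(\sqrt\rho)\sim\sqrt{2\rho/\pi}$. The true worst case is $F(\rho)\sim\sqrt{2\rho}/\pi$. This is the factor of $\pi$ in dimension mentioned in the introduction.

We finally ask how much independence is worth. Define $B^{\rm dep}$ as $B^*$, but allow arbitrary dependence among the components. With $\varphi$ the standard Gaussian density, let
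$$
\kappa=\max_t\frac{\varphi(t)^2}{\mathbb P(g_0>t)}=0.4049\ldots,
$$
a constant familiar from the optimal grouping of normal data [14].

Only the last assertion below uses the propeller theorem [8, 9]. That theorem states that every finite measurable partition $(A_j)$ of a Euclidean space satisfies $\sum_j\|\mathbb E[g\mathbf 1_{A_j}(g)]\|^2\le9/(8\pi)$, where $g$ is a standard Gaussian vector in that space.

**Theorem 5 (Separability without Independence).** *For $n\ge3$, $\epsilon<1/4$, $0<\rho<1$ and any $m\ne0$,*
$$
\frac3{2\pi}\arccos\frac{6-\rho}{6+2\rho}\ \le\ B^{\rm dep}(m,V,\epsilon)\ \le\ \frac{\sqrt{2\kappa\rho/\pi}}{(1-\rho^{1/3})^{3/2}} .
$$
*If the supremum is restricted to finitely supported laws whose atoms all have mass greater than $\epsilon$, the lower bound still holds, and the supremum is at most $\frac3{2\pi}\sqrt\rho/(1-\sqrt\rho)$.*

**Proof.** Again let $\|m\|=1$. For the lower bound, take three vectors of length $r$ in $m^\perp$ at mutual angles of $120^\circ$. Let $Z-m$ equal each of them with probability $p\in(\epsilon,1/4)$, and equal zero otherwise, where $3pr^2=V$. Appendix A gives
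$$
B_\epsilon(Z)\ge\frac3{2\pi}\arccos\frac{1-r^2/2}{1+r^2}.
$$
Now let $p\downarrow\epsilon$, so that $r^2\to\rho/3$.

For the upper bounds, write $w=sm+u$, with $s=|g_0|$ and $u$ an independent standard Gaussian vector in $m^\perp$. With $\xi=m-Z$, an error occurs when $u^\top\xi\ge s(1-m^\top\xi)$. For $b=\rho^{1/3}$, Chebyshev's inequality gives $\mathbb P(m^\top\xi>b)\le b\epsilon$. Hence a bad direction satisfies
$$
(1-b)s\le q_\nu(u),\qquad\text{where }\ \nu=\frac{\operatorname{Law}(\xi)}{(1-b)\epsilon},\quad c(\nu)\le\frac\rho{1-b}.
$$
Since $f(t)\le\sqrt{2/\pi}\,t$, it suffices to prove $\mathbb Eq_\nu(u)\le\sqrt{\kappa c(\nu)}$.

When $q_\nu(u)>0$, the half-space $H_u=\{z:u^\top z\ge q_\nu(u)\}$ has $\nu$-mass at least one. Put $\omega(z,u)=\mathbf 1_{H_u}(z)/\nu(H_u)$ in that case and $\omega=0$ otherwise. Let $p_z=\mathbb E\,\omega(z,u)$, so that $\int p_z\,d\nu\le1$.

Among $[0,1]$-valued weights of mean $p_z$, the indicator of an upper tail has the largest correlation with a Gaussian. Thus $\mathbb E[\omega\,u^\top z]\le\|z\|\sqrt{\kappa p_z}$. By the Cauchy–Schwarz inequality,
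$$
\mathbb Eq_\nu(u)\le\int\mathbb E[\omega\,u^\top z]\,d\nu\le\sqrt{\kappa c(\nu)} .
$$

In the restricted class, the values $z_j$ of $\xi$ satisfy $\sum_j\|z_j\|^2\le\rho$. A bad direction therefore has $(1-\sqrt\rho)s\le\max_ju^\top z_j$, and this maximum is nonnegative because $\mathbb E\xi=0$. Partition $m^\perp$ according to the first maximizing index. The Cauchy–Schwarz inequality and the propeller theorem give $\mathbb E\max_ju^\top z_j\le\sqrt{9\rho/(8\pi)}$. The bound $f(t)\le\sqrt{2/\pi}\,t$ finishes the proof. $\square$

This clarifies the roles of the two structural assumptions in Theorem 3.

1. *Independence changes the constant.* As $\rho\to0$, the two bounds on $B^{\rm dep}$ are asymptotic to $\sqrt{9/8}\,F(\rho)$ and $\sqrt{\pi\kappa}\,F(\rho)$. So as $\epsilon,\delta\to0$, dependence multiplies the minimal dimension by at least $9/8$ and at most $\pi\kappa<1.273$. The factor is exactly $9/8$ for the restricted class, in which a good direction must order every pair of samples correctly.
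2. *A spread-out mean difference is needed only for the exact constant.* It is automatic in Theorem 4. For an arbitrary $m$, the upper bound of Theorem 5 still applies, and it exceeds $F(\rho)$ by less than 13% as $\rho\to0$.

## 4 Discussions and Perspectives

Under a total variance bound, the reliability of a random projection is governed by $V/(\epsilon\|m\|^2)$. In the regime of Theorem 3, the ambient dimension enters only through the mean difference. The extremal class (7) lies in a plane, so small intrinsic dimension gives no protection beyond what the variance already provides. When $m$ is orthogonal to that plane, the direction $m$ separates the classes with no error at all. The lower bound is thus the price of choosing the direction at random.

Three questions remain. The first is whether the factor $9/8$ holds for all dependent laws, which would follow from extending the propeller inequality from maxima to quantiles. The second is to find the worst case for $\rho>1/6$, where more than two noisy coordinates must eventually appear. The third is to determine the sharp constant when $\epsilon$ is fixed.

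## Appendix A: Sign Changes along a Polygon

We recall the spherical Crofton formula. Let $v_1,\dots,v_k\ne0$ be the vertices of a planar convex polygon in cyclic order, and put $v_{k+1}=v_1$. For a uniform direction $w$, the signs of $w^\top v_j$ almost surely change either zero or two times around the cycle. A change between $v_j$ and $v_{j+1}$ has probability $\angle(v_j,v_{j+1})/\pi$. Hence
$$
\mathbb P(\text{the signs are not all equal})=\frac1{2\pi}\sum_j\angle(v_j,v_{j+1}).
$$
Apply this in $\mathbb R^3$ to the rhombus with vertices $(1,\pm r_1,0)$ and $(1,0,\pm r_2)$, with $w=(g_0,g_1,g_2)$. The event becomes $|g_0|<\max\{r_1|g_1|,r_2|g_2|\}$, which gives the identity in (6). The case $r_1r_2=0$ follows by continuity.

## Appendix B: Convexity of $\chi$

Keep the notation of Lemma 2, and let $0<s\le b$, where $b^2\le\min\{2r_3^2,1/16\}$. Put
$$
H(t)=\prod_{i\ge3,\ r_i>0}f(t/r_i),\qquad\sigma^2=\frac{s^2}{1+s^2}.
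$$
The radius $D$ has density $ue^{-u^2/2}$, so
$$
\chi'(s)=\mathbb E[Df'(sD)H(sD)]=\sqrt{\frac2\pi}\,s^{-3}\int_0^\infty t^2e^{-t^2/(2\sigma^2)}H(t)\,dt .
$$
Let $\langle t^2\rangle$ be the mean of $t^2$ under the probability density proportional to this integrand. Logarithmic differentiation gives
$$
\frac{s\chi''(s)}{\chi'(s)}=\frac{\langle t^2\rangle}{s^2}-3 .
$$

The ratio $H(t)/f(t/r_3)$ is nondecreasing. By Chebyshev's association inequality, replacing $H(t)$ by $f(t/r_3)$ can only lower $\langle t^2\rangle$. After this replacement the integral equals $\sigma^3j(x)$, where $x=\sigma/r_3\le\sqrt2$ and
$$
j(x)=\int_0^\infty u^2e^{-u^2/2}f(xu)\,du .
$$
Differentiating in $\sigma$ shows that $\langle t^2\rangle\ge\sigma^2\big(3+xj'(x)/j(x)\big)$.

Now $j(0)=0$ and $j'(x)=2\sqrt{2/\pi}\,(1+x^2)^{-2}$. Bounding the last factor by $(1+x^2)^{-3/2}$ and integrating gives $j(x)\le2\sqrt{2/\pi}\,x(1+x^2)^{-1/2}$. Therefore
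$$
\frac{xj'(x)}{j(x)}\ge(1+x^2)^{-3/2}\ge3^{-3/2}>\frac3{16},
\qquad\text{and so}\qquad
\frac{\langle t^2\rangle}{s^2}\ge\frac{3+3/16}{1+s^2}\ge3 .
$$
Thus $\chi''\ge0$ on $(0,b]$, and $\chi$ is convex on $[0,b]$ by continuity.
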